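# A Greedy Finish: Posterior Certificates with No Multiplicity Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an adaptive experiment ends with a *false* posterior certificate: the recommended arm exceeds a target with posterior probability at least $1-\delta$, but its true mean does not exceed it. Under uniform sampling, this probability can approach one as the number of arms $K$ grows. We show that posterior-greedy sampling removes this dependence on $K$ for Gaussian arms. With a prior centered at the target, its worst-case error over all $K$, budgets and means is exactly $e^{-z^2/2}$, where $z=\Phi^{-1}(1-\delta)$. If each arm is first sampled once and $K$ is subpolynomial in the budget, the error is asymptotically at most $\delta$. Our main theorem covers rules that spend only the last third of the budget greedily, such as Halve-Then-Greedy. Whatever such a rule does earlier, its error is $O(\delta\log^{9/2}(1/\delta))$ at every fixed budget, uniformly in $K$ and the means, provided the prior mean is at most the target. We also give an explicit finite-sample $p$-value for the recommended arm.

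## 1 Introduction

Li et al. (2026) introduced fixed-budget *posterior success*. An experiment succeeds if its recommended arm ends with high posterior probability of exceeding a target. Their Halve-Then-Greedy (HTG) algorithm makes failure exponentially unlikely when some arm is above the target. They observe that a certificate for an arm below the target also counts as a success. They also observe that, under a flat prior, success means that the smallest of $K$ unadjusted $p$-values is at most $\delta$. We ask how often the certificate is false.

Averaged over the prior, the answer is at most $\delta$, because posterior probabilities are unaffected by selection (Dawid, 1994). For fixed means, one expects to pay for the number of arms and for the adaptive sample sizes. Existing thresholds for adaptively sampled arms pay for both (Jamieson and Jain, 2018; Jourdan et al., 2026; Imbens et al., 2026).

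We show that the greedy phase of HTG, which was introduced to increase the chance of success, makes the error bound independent of both $K$ and the budget. We prove this for every rule with a greedy finish (Section 4), determine the exact worst case of two greedy rules (Section 5), and compare with existing corrections (Section 6).

## 2 Problem Formulation

There are $K$ arms with fixed means $\mu\in\mathbb R^K$. After shifting and scaling, the target is zero and arm $i$ yields independent observations $X_{i,s}\sim\mathcal N(\mu_i,1)$. The working prior for each mean is $\mathcal N(\mu_0,1/\lambda)$. Write

$$
W_{i,n}:=\sum_{s=1}^n(X_{i,s}-\mu_i),\qquad
Z_{i,n}:=\frac{\lambda\mu_0+n\mu_i+W_{i,n}}{\sqrt{n+\lambda}}.
$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. After $n$ observations, the posterior probability that $\mu_i>0$ is $\Phi(Z_{i,n})$. An unsampled arm has score $z_0:=\sqrt\lambda\,\mu_0$.

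Let $N_i(t)$ be the sample count of arm $i$ at time $t$, and let $\mathcal F_t$ be the history, including any randomization. The *lead* is $Y_t:=\max_iZ_{i,N_i(t)}$. The *leader* $J_t$ is the maximizing arm, with ties going to the smallest index. At the fixed budget $T$, the experiment recommends $J_T$.

For $\delta\in(0,1/2)$ and $z:=\Phi^{-1}(1-\delta)$, posterior success is the event $\{Y_T\ge z\}$. We study

$$
\mathrm{False}_T:=\{Y_T\ge z,\ \mu_{J_T}\le0\}.
$$

Its probability is the familywise error rate of the procedure that declares $\mu_{J_T}>0$ upon success. We allow any mixture of positive and nonpositive means.

## 3 Greedy Finishes

A sampling rule has a *greedy finish* from a deterministic time $t_0$ if it samples $J_t$ at every step $t=t_0,\dots,T-1$. Before $t_0$, it may be adaptive and randomized in any way. We allow the flat prior $\lambda=0$ if every arm has been sampled by $t_0$. Three examples matter here.

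- **PG** (posterior-greedy) has $t_0=0$. It may leave some arms unsampled.
- **PG1** samples each arm once and has $t_0=K$. Under the flat prior, it is the sampling rule of APGAI (Jourdan et al., 2026).
- **HTG** uses balanced sampling and halving before $t_0$. It has $T-t_0\ge T/3$ whenever $T\ge T_{\mathrm{cut}}:=3K\max\{\lceil\lambda\rceil,1+\lceil\log_2K\rceil\}$.

The central quantity is the *lowest lead*

$$
L_t:=\min_{t_0\le s\le t}Y_s .
$$

**Why should a greedy finish help?** Uniform sampling leaves lucky scores in place. Greedy sampling keeps testing a lucky arm until it loses the lead, so at most one arm is ever above $L_t$. We will show that the effect of all other arms on the winner is bounded in terms of this one level.

## 4 Guarantees Uniform in the Number of Arms

### 4.1 Reference tails

Let $\psi_p(x):=e^{x^2/4}D_p(x)$, where $D_p$ is the parabolic cylinder function. It satisfies

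$$
\psi_p''-x\psi_p'+p\psi_p=0,\qquad \psi_p'=p\psi_{p-1},\qquad \psi_p(x)\sim x^p\quad(x\to\infty).
$$

For integer $p\ge0$, it is the probabilists' Hermite polynomial. Each $b\in\mathbb R$ is the largest zero of $\psi_p$ for exactly one $p>0$, which we write as $p=2\theta(b)$. The map $\theta:\mathbb R\to(0,\infty)$ is an increasing bijection (Uchiyama, 1980; Denisov et al., 2025).

Let $\pi_b$ be the probability density on $(b,\infty)$ proportional to $\psi_{2\theta(b)}\phi$. Its tail is

$$
\Psi_b(y):=\frac{\psi_{2\theta(b)-1}(y)\phi(y)}{\psi_{2\theta(b)-1}(b)\phi(b)}\quad(y\ge b),
$$

with $\Psi_b(y):=1$ for $y<b$. In particular, $\theta(0)=1/2$, $\theta(1)=1$, and

$$
\Psi_0(y)=e^{-y^2/2}\quad(y\ge0),\qquad \Psi_1(y)=ye^{(1-y^2)/2}\quad(y\ge1).
$$

The tail $\Psi_b(z)$ is continuous and nondecreasing in $b$, and tends to $\delta$ as $b\to-\infty$ (Appendix B). For fixed $b$,

$$
\Psi_b(z)\asymp\delta\log^{\theta(b)}(1/\delta),\qquad\delta\downarrow0. \tag{1}
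$$

### 4.2 Finite-budget error bounds

**Theorem 1 (Lowest-lead $p$-value).** *For every rule with a greedy finish, every prior, all $K,T,\mu$, and every $\alpha\in(0,1]$,*

$$
\mathbb P_\mu\bigl(\mu_{J_T}\le0,\ \Psi_{L_T}(Y_T)\le\alpha\bigr)\le\alpha\,\mathbb P_\mu(\mu_{J_T}\le0).
$$

*Consequently, for every $b\in\mathbb R$,*

$$
\mathbb P_\mu(\mathrm{False}_T,\ L_T\le b)\le\Psi_b(z). \tag{2}
$$

The proof is in Appendix C. Thus $\Psi_{L_T}(Y_T)$ is a valid $p$-value for the winner. Computing it requires only the final lead and the lowest lead.

Our main result concerns the unadjusted certificate.

**Theorem 2 (Any greedy finish controls false certificates).** *Suppose that $\mu_0\le0$ and that the rule has a greedy finish with $T-t_0\ge\gamma T$. Choose $b>1$ with $\Psi_1(b)<\gamma$, and set $\eta:=(\gamma-\Psi_1(b))/4$. Then, for all $K,T,\mu$ and $z\ge1$,*

$$
\mathbb P_\mu(\mathrm{False}_T)\le\Psi_{2b}(z)+37\eta^{-6}z^5\,\Psi_1(z).
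$$

The proof is in Appendix E.

For $\gamma=1/3$, take $b=9/4$, so that $\Psi_1(b)<0.3$. The ninth Hermite polynomial is negative at $9/2$, so $\theta(9/2)<9/2$. Equation (1) then gives the following bound.

**Corollary 1 (HTG).** *There is a universal constant $C$ such that, for every prior with $\mu_0\le0$, all $K$ and $\mu$, every $T\ge T_{\mathrm{cut}}$, and every $\delta\in(0,1/2)$,*

$$
\mathbb P^{\mathrm{HTG}}_\mu(\mathrm{False}_T)\le C\delta\log^{9/2}(1/\delta).
$$

### 4.3 Interpretation and proof ideas

**Validity and power together.** HTG has familywise error at most $\alpha$ at a critical value that depends on $\alpha$ alone, with $z^2=2\log(1/\alpha)+O(\log\log(1/\alpha))$ as $\alpha\downarrow0$. Its allocation does not use $z$. In the failure bound of Li et al. (2026, Theorem 1), changing $z$ affects only the budget offset, so the exponential rate is retained.

**Proof ideas.** Since it last equaled $L_T$, the lead has followed a single arm conditioned to stay above that level. For a nonpositive arm, the resulting law is dominated by $\pi_{L_T}$. This gives Theorem 1.

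For Theorem 2, it remains to treat $L_T>2b$. We first bound the expected *number of steps* at which a nonpositive arm leads with a high score. This is not enough at a fixed budget, because the earlier phase might arrange for those steps to fall at time $T$. We therefore show that, with high probability, keeping the lead above $2b$ requires some arm to receive many greedy samples. The random time spent on that arm prevents any such alignment.

## 5 Exact Worst Cases and Near-Optimality

### 5.1 Greedy sampling from the start

**Theorem 3 (Exact worst case of PG).** *For every proper prior with $z_0\le1$,*

$$
\sup_{K,T}\ \sup_{\mu\in\mathbb R^K}\mathbb P^{\mathrm{PG}}_\mu(\mathrm{False}_T)=\Psi_{z_0}(z).
$$

*For $\mu_0=0$, this value is $e^{-z^2/2}$.*

With a centered prior, the smallest critical value that is valid at level $\alpha$ for all $K$ and $T$ is therefore $\sqrt{2\log(1/\alpha)}$. At $\alpha=0.05$, it is about $2.45$. Uniform sampling of $1000$ arms, with many samples per arm, needs about $3.9$.

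### 5.2 Greedy sampling after one round

**Theorem 4 (Dependence on the number of arms).** *Fix $\delta$ and the prior, which may be flat. For $\kappa\in(0,1)$, let $b_\kappa:=\theta^{-1}(\kappa)$. Then*

$$
\limsup_{T\to\infty}\ \sup_{K\le T^\kappa}\ \sup_{\mu\in\mathbb R^K}\mathbb P^{\mathrm{PG1}}_\mu(\mathrm{False}_T)=\Psi_{b_\kappa}(z).
$$

*If $\log K=o(\log T)$, then $\limsup_{T\to\infty}\sup_\mu\mathbb P^{\mathrm{PG1}}_\mu(\mathrm{False}_T)\le\delta$.*

Both theorems are proved in Appendix F. By (1), having $T^\kappa$ arms inflates the error only by a factor of order $\log^\kappa(1/\delta)$. With subpolynomially many arms, the smallest unadjusted $p$-value is asymptotically valid.

### 5.3 Comparison with the general bound

Let $\kappa\uparrow1$ in Theorem 4. For every $\gamma<1$, the worst case over the rules in Theorem 2 is then at least $\Psi_1(z)\asymp\delta\log(1/\delta)$. Hence Theorem 2 has the optimal dependence on $\delta$ up to the power of the logarithm, and the logarithm cannot be removed.

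## 6 Connections and Comparisons

**Simultaneous bounds.** Jamieson and Jain (2018) and Jourdan et al. (2026) control familywise error through time-uniform bounds and a union over arms. The squared critical values grow like $\log(K/\alpha)+\log\log T$. Imbens et al. (2026) test whether any arm exceeds a target. They use either a pooled statistic, which does not identify an arm, or a maximum statistic corrected for multiplicity. Such methods allow general sampling rules, for which a correction to the maximum score is necessary. Our thresholds remove both $K$ and $T$ by using the greedy finish and the fixed budget.

**Splitting and conditioning.** Data splitting (Cox, 1975) avoids multiplicity by excluding the selection data from the test. Selective inference instead conditions on the selection event (Fithian et al., 2014; Andrews et al., 2024). The closest work of this kind is Chen and Andrews (2023), which treats adaptive experiments, including designs described by linear inequalities.

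Theorem 1 applies the same conditioning principle. Its contribution is an explicit bound on the conditional law that depends on one number. Theorems 2–4 are unconditional and concern the ordinary all-data score at a fixed critical value.

## 7 Discussion

**Limitations.** The guarantees cover the recommended arm at a fixed budget, with Gaussian noise of known variance. They do not cover runners-up or optional stopping. The constant in Corollary 1 is large, so Theorem 1 is the practical way to calibrate HTG. We have not determined the best power of the logarithm for $\gamma=1/3$, which lies between $1$ and $9/2$.

**Conclusion.** Sampling the current winner for a constant fraction of the budget bounds the false-certificate probability independently of how many arms were tried and how they were screened.

# Appendix

## A Related Work

**Index policies and stopping inequalities.** The description of index policies through running minima, used in Lemma 2, is classical (Mandelbaum, 1986). Lemma 3 uses a self-similar superharmonic function in the manner of Davis (1976).

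**Square-root boundaries.** Survival relative to a square-root boundary was studied by Breiman (1967), Uchiyama (1980), and Greenwood and Perkins (1983). We use two known facts. Let $U$ be the Ornstein–Uhlenbeck process $dU_u=-\frac12U_u\,du+dB_u$.

**(F1)** The density $\pi_b$ is quasi-stationary for $U$ killed at $b$. If $U_0\sim\pi_b$, the surviving density at time $u$ is $e^{-\theta(b)u}\pi_b$. If $U_0$ is Gaussian with variance in $(0,1]$, the law of $U_u$ given $\min_{[0,u]}U>b$ converges to $\pi_b$. Both statements come from the spectral expansion of the killed process (Mandl, 1961; Uchiyama, 1980).

**(F2)** For an arm with mean zero, a fixed prior and fixed $b$,

$$
\mathbb P(Z_1,\dots,Z_n>b)\asymp n^{-\theta(b)}.
$$

For a start above the boundary, this follows from Denisov et al. (2025, Theorem 3). For other starts, raise the starting point to get the upper bound, and condition on a large first observation to get the lower bound.

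## B Properties of the Reference Tails

Continuity of $\Psi_b$ in $b$ follows from its formula.

For $p<q$, the function $\phi(\psi_q'\psi_p-\psi_q\psi_p')$ has derivative $-(q-p)\phi\psi_p\psi_q$ and vanishes at infinity. Hence $\psi_q/\psi_p$ increases beyond the largest zero of $\psi_q$, for $0\le p<q$. It follows that $\Psi_b(z)$ is nondecreasing in $b$ and, taking $p=0$, at least $\delta$.

Since $\psi_{-1}\phi=1-\Phi$, for every fixed $y<z$,

$$
\Psi_b(z)\le\frac{\Psi_b(z)}{\Psi_b(y)}\longrightarrow\frac{\delta}{1-\Phi(y)}\qquad(b\to-\infty).
$$

Letting $y\to-\infty$ shows that $\Psi_b(z)\to\delta$.

**Lemma 1 (Conditioned scores).** *Let $(Z_n)$ be the scores of one arm with mean $\mu$.*

*(a) If $\mu\le0$, then for all $n,k,\ell,y$,*

$$
\mathbb P(Z_{n+k}\ge y\mid Z_n=\ell,\ Z_{n+1},\dots,Z_{n+k}>\ell)\le\Psi_\ell(y).
$$

*(b) If $\mu=0$, then for every $b$,*

$$
\liminf_{n\to\infty}\ \inf_{\beta\ge b}\mathbb P(Z_n\ge z\mid Z_1,\dots,Z_n>\beta)\ge\Psi_b(z).
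$$

*Proof.* For $\mu=0$, the scores are the process $U$ observed at the times $u_n:=\log(n+\lambda)$. Let $P_u$ be its transition kernel, and write $\preceq$ for the likelihood-ratio order, which implies stochastic order.

Two operations preserve $\nu\preceq\nu'$. The first is applying $P_u$, because this kernel is totally positive (Karlin, 1968). The second is conditioning $\nu$ on $(b,\infty)$ and $\nu'$ on $(\beta,\infty)$, where $-\infty\le b\le\beta$.

(a) Let $r(x,y)$ be the probability that the bridge of $U$ from $x$ to $y$ over time $u$ stays above $\ell$. It is nondecreasing in both endpoints. If $U_0\sim\pi_\ell$, then (F1) gives, for $y>\ell$,

$$
\frac{e^{-\theta(\ell)u}\pi_\ell(y)}{(\pi_\ell P_u)(y)}=\mathbb E[r(U_0,y)\mid U_u=y].
$$

By total positivity, the conditional law of $U_0$ increases with $y$, so the right side is nondecreasing. Thus $\pi_\ell P_u$, conditioned on $(\ell,\infty)$, is $\preceq\pi_\ell$. The point mass at $\ell$ is also $\preceq\pi_\ell$. Induction on $k$ proves the claim for $\mu=0$.

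A negative mean multiplies the path density by a decreasing function of $Z_{n+k}$, which can only lower the conditional law.

(b) Fix $A>0$, and let $k$ be the largest index with $u_k\le u_n-A-1$. Given the constraints up to $k$, the law of $Z_k$ dominates the point mass at $b$. By the two operations above, we obtain a lower bound by starting at $b$ at time $u_k$ and imposing $U_{u_j}>b$ only for $u_j\in[u_n-A,u_n]$.

This bound does not involve $\beta$. As $n\to\infty$, the mesh of these times vanishes. Paths are continuous and their minimum has no atom, so the bound converges to

$$
\mathbb P\Bigl(U_{A+1}\ge z\Bigm|U_0=b,\ \min_{[1,A+1]}U>b\Bigr).
$$

By (F1), this tends to $\Psi_b(z)$ as $A\to\infty$. ∎

## C Proof of the Lowest-Lead Bound

**Lemma 2 (Structure of a greedy run).** *Let $t\ge t_0$.*

*(a) Every arm other than $J_t$ has score at most $L_t$ at time $t$.*

*(b) Fix an arm $j$ and put $a_k:=Z_{j,N_j(t)+k}$. Let $c_s$ be the lead among the other arms after $s$ steps of greedy sampling restricted to them, starting at time $t$. The full greedy run interleaves these two sequences. It advances past $a_k$ before it advances past $c_s$ if and only if*

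$$
\min_{r\le k}a_r>\min_{r\le s}c_r .
$$

Equal scores in (b) are compared by the tie-breaking rule. Almost surely, ties occur only among unsampled arms.

*Proof.* Claim (a) holds at $t_0$. Suppose it holds at $t$. If the leader's new score exceeds $L_t$, it remains the leader and $L_{t+1}=L_t$. Otherwise $Y_{t+1}\le L_t$, so all scores are at most $Y_{t+1}=L_{t+1}$.

For (b), each step advances the sequence whose current entry is larger. The run therefore cannot pass the smallest of $a_0,\dots,a_k,c_0,\dots,c_s$ until it has passed all the listed entries of the other sequence. ∎

*Proof of Theorem 1.* Let $\rho$ be the last time $s\in[t_0,T]$ with $Y_s=L_s$. Fix $s$ and condition on $\mathcal F_s$. Suppose that $Y_s=L_s=\ell$, $J_s=i$ and $N_i(s)=n$. By Lemma 2(a), we have $\rho=s$ exactly when

$$
Z_{i,n+1},\dots,Z_{i,n+T-s}>\ell .
$$

In that case $J_T=i$, $L_T=\ell$ and $Y_T=Z_{i,n+T-s}$. If $\mu_i\le0$, Lemma 1(a) gives

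$$
\mathbb P\bigl(\rho=s,\ \Psi_{L_T}(Y_T)\le\alpha\mid\mathcal F_s\bigr)\le\alpha\,\mathbb P(\rho=s\mid\mathcal F_s).
$$

Take expectations over $\{Y_s=L_s,\ \mu_{J_s}\le0\}$ and sum over $s$. This proves the first claim. For (2), note that $Y_T\ge z$ and $L_T\le b$ imply $\Psi_{L_T}(Y_T)\le\Psi_b(z)$. ∎

## D Two Random-Walk Estimates

Define $O_{i,n}(y):=\sum_{k=1}^n\mathbf 1\{W_{i,k}\ge y\sqrt k\}$.

**Lemma 3 (Time spent at high noise).** *Let $y\ge1$ and $\varepsilon:=\Psi_1(y)$. Every sampling rule, even one that knows $\mu$, satisfies*

$$
\mathbb E\sum_iO_{i,N_i(T)}(y)\le\varepsilon T. \tag{3}
$$

*Moreover, for integers $M\ge1$ and $0<\eta\le1-\varepsilon$,*

$$
\mathbb P\Bigl(\sum_iO_{i,N_i(T)\wedge M}(y)\ge(\varepsilon+2\eta)T\Bigr)\le e^{-\eta^2T/M}. \tag{4}
$$

*Proof.* The case $y=1$ is trivial, so assume $y>1$.

**Step 1: Brownian motion.** Put $h(x):=x^2-1$, $f:=\varepsilon-\mathbf 1_{[y,\infty)}$ and $I(x):=\int_1^xfh\phi$. Since $\int_x^\infty h\phi=x\phi(x)$ and $\varepsilon=y\phi(y)/\phi(1)$, we have $I(\infty)=0$. On $[1,\infty)$, the function $I$ first increases and then decreases, so it is nonnegative. Define

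$$
v(x):=h(x)\int_1^x\frac{2I}{h^2\phi}\quad(x>1),\qquad v(x):=0\quad(x\le1).
$$

The integrand tends to $\varepsilon/2$ at $1$ and equals $2(1-\varepsilon)x/h(x)^2$ for $x\ge y$. Thus $v$ is nonnegative, $C^1$, piecewise $C^2$, and quadratic on $[y,\infty)$. Using $h''-xh'+2h=0$, we obtain

$$
\tfrac12v''-\tfrac x2v'+v=f\,\mathbf 1_{(1,\infty)}\le f .
$$

Apply Itô's formula to $t\,v(B_t/\sqrt t)$, whose expectation vanishes as $t\downarrow0$. For every bounded stopping time $\tau$, this gives

$$
\mathbb E\int_0^\tau\mathbf 1\{B_t\ge y\sqrt t\}\,dt\le\varepsilon\,\mathbb E\tau. \tag{5}
$$

**Step 2: One arm.** Write $W_n=B_n$, and let $\tau$ maximize $\mathbb E[O_\tau(y)-\varepsilon\tau]$ over integer stopping times bounded by $T$. By backward induction, the value of continuing is nondecreasing in the current position. We may therefore take $\{\tau\ge n\}$ to be an increasing event of $W_1,\dots,W_{n-1}$.

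For $t\in(n-1,n]$, the function $r(w):=\mathbb P(\tau\ge n\mid B_t=w)$ is then nondecreasing. The events $\{B_n\ge y\sqrt n\}$ and $\{B_t\ge y\sqrt t\}$ have equal probability, and the second selects the largest values of $r(B_t)$. By the Markov property,

$$
\mathbb P(\tau\ge n,\ B_n\ge y\sqrt n)=\mathbb E[r(B_t);\,B_n\ge y\sqrt n]\le\mathbb P(\tau\ge n,\ B_t\ge y\sqrt t).
$$

Integrate over $t$, sum over $n$, and use (5). We obtain $\mathbb EO_\tau(y)\le\varepsilon\,\mathbb E\tau$ for the maximizer, and hence for every stopping time bounded by $T$.

Given the other arms' observation sequences and the random seed, $N_i(T)$ is such a stopping time for arm $i$. Summing over $i$ proves (3).

**Step 3: Concentration.** For $n\le M$, put

$$
x_{i,n}:=\frac\eta M\bigl(O_{i,n}(y)-(\varepsilon+\eta)n\bigr).
$$

Then $|x_{i,n}|\le1$ and $x_{i,n}^2\le\eta^2n/M$. Step 2 and the inequality $e^x\le1+x+x^2$ give $\mathbb Ee^{x_{i,\tau}}\le1$ for every stopping time $\tau\le M$.

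Let $V_{i,n}$ be the Snell envelope of $e^{x_{i,n\wedge M}}$ in the filtration of arm $i$. It is a supermartingale that dominates this process, and $V_{i,0}\le1$. Each step changes only one factor of $\prod_iV_{i,N_i(t)}$, so the product is a supermartingale in $t$. Hence

$$
\mathbb E\exp\Bigl(\sum_ix_{i,N_i(T)\wedge M}\Bigr)\le1,
$$

and Markov's inequality gives (4). ∎

**Lemma 4 (No late exit time is likely).** *Let $m\ge1$ be an integer and let $z\ge1$. Suppose $(H_k)$ has a fixed start and independent Gaussian increments with variance one and means at least $-z/\sqrt m$. Then $\tau:=\min\{k\ge0:H_k<0\}$ satisfies $\mathbb P(\tau=g)\le z/m$ for every $g\ge2m$.*

*Proof.* Put $S_k:=H_{g-m+k}-H_{g-m}$. The event $\tau=g$ forces $H_{g-m}$ into an interval, determined by $S$, of length

$$
\Bigl(\min_{0\le k<m}S_k-S_m\Bigr)_+ .
$$

The variable $H_{g-m}$ is independent of $S$ and has density at most $(2\pi m)^{-1/2}$.

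The length increases if all increment means are lowered to $-z/\sqrt m$. With those means, $R:=-S$ has i.i.d. increments, and the length equals $\max_{0\le k\le m}R_k-\max_{0\le k<m}R_k$. Kac's (1954) formula states that $\mathbb E\max_{0\le k\le m}R_k=\sum_{k=1}^m\mathbb E(R_k)_+/k$. The expected length is therefore $\mathbb E(R_m)_+/m\le(z+1)/\sqrt m$. Thus

$$
\mathbb P(\tau=g)\le\frac{z+1}{\sqrt{2\pi}\,m}\le\frac zm.\qquad∎
$$

## E Proof of the Guarantee for Greedy Finishes

*Proof of Theorem 2.* Because $\mu_0\le0$,

$$
\mu_i\le0,\ Z_{i,n}\ge z\quad\Longrightarrow\quad n\ge1,\ W_{i,n}\ge z\sqrt n. \tag{6}
$$

Similarly, if $L_t>0$, $i=J_t$ and $n=N_i(t)$, then $n\ge1$, and $Z_{i,n}\ge L_t$ gives

$$
\mu_i\ge\frac{L_t}{\sqrt n}-\frac{W_{i,n}}n. \tag{7}
$$

Set $m:=\lfloor\eta^3T/(3z^2)\rfloor$. If $m=0$, then (3) and (6) give $\mathbb P(\mathrm{False}_T)\le T\Psi_1(z)\le3z^2\eta^{-3}\Psi_1(z)$, which suffices.

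Assume $m\ge1$ and put $M:=\lceil3m/\eta\rceil$. Then

$$
\eta\le\tfrac14,\qquad T/m\le6z^2\eta^{-3},\qquad M\le2\eta^2T/z^2.
$$

By (2), it remains to bound $\mathbb P(\mathrm{False}_T,\ L_T>2b)$.

**Step 1: High noise at a large count is rare.** Let $E$ be the event that $W_{i,n}\ge z\sqrt n$ for some arm $i$ and some $m\le n\le N_i(T)$.

Consider an auxiliary rule with budget $2T$. It follows the given rule until such a pair $(i,n)$ first appears, and then samples arm $i$ another $r:=\lfloor m/z^2\rfloor$ times. It spends any remaining budget arbitrarily.

For $0\le k\le r$, we have $z(\sqrt{n+k}-\sqrt n)\le\sqrt k/2$. So each event $\{W_{i,n+k}\ge z\sqrt{n+k}\}$ has conditional probability at least $1-\Phi(1/2)>1/4$. There are $r+1\ge m/z^2$ such events. Applying (3) to the auxiliary rule gives

$$
\mathbb P(E)\le8z^2(T/m)\Psi_1(z). \tag{8}
$$

**Step 2: A high lowest lead forces a heavily sampled arm.** We claim that, outside an event of probability $2e^{-z^2/2}$, the condition $L_T>2b$ implies that some arm receives at least $3m$ greedy samples.

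Call a greedy step $t$ *rising* if $L_t>0$ and its leader $i$, with count $n$, satisfies $\mu_i\ge L_t/(2\sqrt n)$. When $L_T>2b$, equation (7) shows that every greedy step that is not rising has $W_{i,n}>b\sqrt n$.

By (4), outside an event of probability $e^{-z^2/2}$, at most $(\Psi_1(b)+2\eta)T$ of these steps have $n\le M$. There are at least $(\Psi_1(b)+4\eta)T$ greedy steps in total. This leaves two cases.

*Case 1: At least $\eta T$ greedy steps have $n>M$.* They belong to at most $T/M$ arms. One arm therefore receives at least $\eta M\ge3m$ of them.

*Case 2: At least $\eta T$ steps are rising.* Whether a step is rising is known before its observation is drawn. The noises at successive rising steps, extended by independent draws, are therefore i.i.d. standard normal.

Take the first $\lfloor\eta T/(6m)\rfloor\ge z^2$ blocks of $6m$ such noises. By time reversal, the partial sums of a block attain their minimum within the first $3m$ steps with probability at least $1/2$. So, outside an event of probability $2^{-z^2}\le e^{-z^2/2}$, some $3m$ consecutive noises in these blocks have all their partial sums positive.

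Let $t$ be the step that produces the first of them, with leader $i$, count $n$ and $\ell:=L_t$. The quantity $\sqrt{n+k+\lambda}\,(Z_{i,n+k}-\ell)$ is nonnegative at $k=0$. Each of its increments is at least the corresponding noise, because $\mu_i\ge\ell/(2\sqrt n)$. By induction and Lemma 2(a), after each of these noises arm $i$ still leads, the lowest lead is still $\ell$, and the next step, if there is one, is again rising. Thus arm $i$ receives $3m$ consecutive greedy samples. This proves the claim.

**Step 3: The heavily sampled arm randomizes the timing.** Let $\sigma_k$ be the $k$th time in $[t_0,T)$ at which the leader has received exactly $m$ greedy samples. There are at most $T/m$ such times. Write $\sigma=\sigma_k$, $j=J_\sigma$ and $n=N_j(\sigma)\ge m$. Let $D_k$ be the event that $\sigma_k$ exists and the following conditions hold:

1. $L_\sigma>0$ and $W_{j,n}<z\sqrt n$.
2. Arm $j$ receives at least $2m$ samples after $\sigma$.
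3. $\mathrm{False}_T$ occurs and $J_T\ne j$.

On $\mathrm{False}_T\cap E^c$, equation (6) shows that the final leader has fewer than $m$ samples. It is therefore not the arm found in Step 2. Hence

$$
\mathbb P(\mathrm{False}_T,\ L_T>2b)\le\mathbb P(E)+2e^{-z^2/2}+\sum_{k\le T/m}\mathbb P(D_k). \tag{9}
$$

Fix $k$. Consider the auxiliary rule that follows the given rule until $\sigma$ and then samples greedily among the arms other than $j$ until time $T$. Let $I_s$ and $c_s$ be the leader and lead among those arms $s$ steps after $\sigma$. Put $\ell_s:=\min_{r\le s}c_r$. By Lemma 2(a), $\ell_s\le L_\sigma$.

Call $s\le T-\sigma$ *bad* if $\mu_{I_s}\le0$ and $c_s\ge z$. Distinct bad indices give distinct pairs of an arm and a count in (6). By (3) for the auxiliary rule, the expected number of bad indices is at most $T\Psi_1(z)$.

On $D_k$, suppose the real run takes $s$ samples from the other arms after $\sigma$. Then $s$ is bad, and Lemma 2(b) gives

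$$
\min\{r\ge0:Z_{j,n+r}<\ell_s\}=T-\sigma-s\ge2m. \tag{10}
$$

Condition on $\mathcal F_\sigma$ and on the other arms' observation sequences. This determines condition 1, the bad indices and the levels $\ell_s$. It does not change the law of the unseen observations of arm $j$.

Under condition 1, equation (7) shows that the increments of $H_r:=\sqrt{n+r+\lambda}\,(Z_{j,n+r}-\ell_s)$ have means at least

$$
\mu_j-\frac{L_\sigma}{2\sqrt n}\ge-\frac z{\sqrt m}.
$$

By Lemma 4, each bad index satisfies (10) with conditional probability at most $z/m$. Therefore

$$
\mathbb P(D_k)\le z(T/m)\Psi_1(z). \tag{11}
$$

**Step 4: Combining the bounds.** Substitute (8) and (11) into (9). Using $T/m\le6z^2\eta^{-3}$ and $e^{-z^2/2}\le\Psi_1(z)$, we get

$$
\mathbb P(\mathrm{False}_T,\ L_T>2b)\le\bigl(48z^4\eta^{-3}+2+36z^5\eta^{-6}\bigr)\Psi_1(z)\le37\eta^{-6}z^5\Psi_1(z).
$$

Adding (2) at level $2b$ completes the proof. ∎

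## F Proofs of the Exact Worst Cases

*Proof of Theorems 3 and 4.*

**Step 1: The upper bound for PG.** We have $L_T\le Y_0=z_0$, so (2) applies.

**Step 2: The upper bound for PG1.** Fix $b\in(b_\kappa,1)$ and $\eta>0$. Constants $C$ below depend only on these numbers and the prior. Define

$$
Z^0_{i,n}:=\frac{\lambda\mu_0+W_{i,n}}{\sqrt{n+\lambda}},\qquad
\tau_i:=\min\{n\ge1:Z^0_{i,n}\le b\}\wedge T.
$$

By (F2), $\mathbb E\tau_i\le CT^{1-\theta(b)}$. Outside an event of probability $2/T$, we have $|W_{i,n}|\le\sqrt{6n\log T}$ for all $i$ and $n\le T$. Work on this event, and suppose that $\mu_{J_T}\le0$ and $L_T>b+\eta$.

We claim that $N:=N_i(T)\le C\tau_i\log T$ for every arm $i$. Only the case $N>\tau_i$ needs proof. In that case, arm $i$ led at count $\tau_i$. So $Z_{i,\tau_i}>b+\eta$ while $Z^0_{i,\tau_i}\le b$, which gives $\mu_i\sqrt{\tau_i}>\eta$.

In particular, $i\ne J_T$. Lemma 2(a) gives $Z_{i,N}\le L_T$. Also $L_T\le Z_{i,1}$, because arm $i$ led at count one. Therefore

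$$
\mu_i\frac{\sqrt N-1}{\sqrt{1+\lambda}}\le\mu_i\Bigl(\frac N{\sqrt{N+\lambda}}-\frac1{\sqrt{1+\lambda}}\Bigr)\le Z^0_{i,1}-Z^0_{i,N}\le C\sqrt{\log T}.
$$

Since $N\ge2$, we obtain $N\le C\mu_i^{-2}\log T\le C\tau_i\log T$, as claimed.

Summing over arms gives $T\le C\log T\sum_i\tau_i$. By Markov's inequality and (2), uniformly in $\mu$ and $K\le T^\kappa$,

$$
\mathbb P_\mu(\mathrm{False}_T)\le\Psi_{b+\eta}(z)+2/T+CT^{\kappa-\theta(b)}\log T .
$$

Let $T\to\infty$, and then $b\downarrow b_\kappa$ and $\eta\downarrow0$. The claim for $\log K=o(\log T)$ follows by letting $\kappa\downarrow0$.

**Step 3: The lower bounds.** For PG, choose $b<z_0$ and $\theta(b)<\kappa'<1$. For PG1, choose $b<b_\kappa$ and $\theta(b)<\kappa'<\kappa$. Take $\mu=0$ and $K=\lceil T^{\kappa'}\rceil$.

Let $E_i$ be the event that some arm other than $i$ has score above $b$ at all counts $1,\dots,T$. By (F2), the number of arms with this property is binomial with mean tending to infinity. Hence $\mathbb P(\bigcap_iE_i)\to1$.

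Condition on the observation sequences of the arms other than $i$, and fix $n\ge1$. By Lemma 2(b), the event $\{N_i(T)>n\}$ is, up to a null set, either empty or of the form $\{Z_{i,1},\dots,Z_{i,n}>\beta\}$. Here $\beta$ is a lowest lead of the greedy run on the other arms, and $\beta>b$ on $E_i$.

By Lemma 1(b), for each small $\eta>0$ there is $n_\eta\ge1$ such that, for all $n\ge n_\eta$,

$$
\mathbb P(N_i(T)>n,\ Z_{i,n}\ge z)\ge(\Psi_b(z)-\eta)\,\mathbb P(N_i(T)>n,\ E_i).
$$

Each pair $(i,n)$ counted on the left corresponds to a distinct greedy step $t$ at which $\mathrm{False}_t$ occurs. Summing over these pairs gives

$$
\sum_{t=t_0}^{T-1}\mathbb P(\mathrm{False}_t)\ge(\Psi_b(z)-\eta)(T-Kn_\eta)\,\mathbb P\Bigl(\bigcap_iE_i\Bigr)=(\Psi_b(z)-\eta-o(1))T .
$$

For large $T$, some $t\in[\eta T,T]$ therefore has $\mathbb P(\mathrm{False}_t)\ge\Psi_b(z)-3\eta$. Neither rule uses its budget, so this is the rule's error probability at budget $t$. For PG1, we also have $K\le t^\kappa$ once $T$ is large.

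Finally, let $\eta\downarrow0$, and let $b\uparrow z_0$ for PG or $b\uparrow b_\kappa$ for PG1. ∎
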